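# Many Outcomes Lower the Smoothness Needed for Root-n Causal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of debiased machine learning (DML), a large number of outcomes is a cost. We show that it can improve the minimax rate, with no assumption linking the regressions or the effects of different outcomes. Risk is averaged over outcomes, and the outcome noises must not be too strongly correlated. A finite-sample inequality for general linear functionals shows that, with enough outcomes, the variance that outcome noise adds to a higher-order bias correction can be filtered out. For constant treatment effects, independent noises and a common Hölder smoothness $s\le1$ in $d$ covariates, we find the minimax rate for every number $p$ of outcomes, up to a logarithm. In the nonparametric part of the risk, $p$ unrelated outcomes are worth as much as $p$ repeated measurements of one outcome. The threshold for root-$n$ estimation falls from $s=d/4$ to exactly $d/6$. For unrestricted counterfactual means, it falls to exactly $(\sqrt3-1)d/4$.

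## 1 Introduction

Observational studies often record many outcomes for each unit, such as gene expression levels, diagnoses or test items. DML (Chernozhukov et al., 2018) estimates the effect of a treatment on each of them by combining a regression estimate with an estimate of a Riesz representer. Quintas-Martínez (2022) gives finite-sample guarantees for joint inference on $p$ such parameters. The bias enters those guarantees as $\sqrt{n\log p}\,R_\gamma R_\alpha$, where $R_\gamma$ and $R_\alpha$ are the two nuisance errors, so additional outcomes only make the bound worse.

The second example of that paper, one treatment and many outcomes, has a feature that the bound does not use: all $p$ parameters have the same Riesz representer. This suggests a question. *Can $p$ effects be estimated at a better rate than any one of them alone, if nothing is assumed about how they are related?*

For one outcome, the benchmark is well understood. Suppose that both nuisances are Hölder of order $s$ in $d$ covariates. The product-rate condition of DML requires $s>d/2$. Higher-order estimators reach the root-$n$ rate down to $s=d/4$, and no estimator does so below that value (Robins et al., 2008, 2009). We measure error by the root mean square over outcomes and obtain the following exact thresholds for $s\le1$.

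| Parameter | One outcome | Many outcomes |
|---|---|---|
| Counterfactual mean (Theorem 2.2) | $s\ge d/4$ | $s\ge(\sqrt3-1)d/4$ |
| Constant treatment effect (Theorem 3.1) | $s\ge d/4$ | $s\ge d/6$ |

With Lipschitz nuisances, for instance, one constant effect can be estimated at the root-$n$ rate only if $d\le4$. Order $n^{1/4}$ outcomes suffice for $d=5$, order $n^{1/2}$ suffice for $d=6$, and no number suffices for $d=7$.

The explanation is a dichotomy. The bias for outcome $j$ is the inner product of its regression error with one common error in the representer. If the regression errors point in unrelated directions, the common error cannot align with many of them. If they point in related directions, the biases lie near a low-dimensional subspace that is visible in the residuals. A noisy bias correction can then be projected on that subspace.

The closest results are the single-outcome minimax rates just cited, which we improve by powers of $n$. Other recent work treats simultaneous inference for many outcomes (Du et al., 2024), sharp Gaussian approximation (Chernozhukov, Chetverikov, Kato and Koike, 2026), and better use of black-box learners for one parameter (Gu, 2026; Chernozhukov and Shi, 2026). Any method applied outcome by outcome remains subject to the $d/4$ threshold. Gains from multiple outcomes are known under factor models (Wang et al., 2017; Sun, Ben-Michael and Feller, 2023). We assume neither factor structure nor sparsity.

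Two of our ingredients have clear precedents. Matrix shrinkage goes back to Efron and Morris (1972), and shrinking an unbiased estimator toward a biased one to Green and Strawderman (1991). That confounding biases lie in an ellipsoid determined by the outcome covariance is familiar in sensitivity analysis (Zheng et al., 2024). As far as we know, their effect on semiparametric minimax rates has not been studied.

**Notation.** For $v\in\mathbb R^p$, let $|v|=(p^{-1}\sum_jv_j^2)^{1/2}$, and for a random vector let $\|V\|=(\mathrm E|V|^2)^{1/2}$. The minimax risk over a model $\mathcal P$ is
$$\mathfrak M(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\|T-\theta_0\|.$$
Sample averages are written $\mathbb E_n$, and $\preceq$ is the positive semidefinite order. The class $\mathcal H(s)$ contains the functions $\phi:[0,1]^d\to[-2,2]$ with $|\phi(x)-\phi(x')|\le\|x-x'\|_\infty^s$. We fix $s_\alpha,s_\gamma\in(0,1]$ and set
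$$a=s_\alpha/d,\qquad b=s_\gamma/d.$$
Throughout, $a+b<1/2$, which is the range where the root-$n$ rate is out of reach for one outcome. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,s_\alpha,s_\gamma)$. Rate statements hold once $n$ exceeds such a constant.

## 2 One Linear Functional of Many Regressions

We observe i.i.d. copies of $(Y,W)$ with $Y\in\mathbb R^p$. Let $\gamma_0(W)=\mathrm E[Y\mid W]$, with coordinates in a linear space $\Gamma\subset L^2$, and let $\varepsilon=Y-\gamma_0(W)$. The targets are
$$\theta_{0j}=\mathrm E[m(W,\gamma_{0j})],\qquad j=1,\dots,p,$$
where the functional $m$ is the same for all $j$.

**Example 2.1 (Average treatment effects).** Let $W=(D,X)$ with $D$ binary and propensity score $e(X)$, and let $m(W,\gamma)=\gamma(1,X)-\gamma(0,X)$. The common representer is $\alpha_0=D/e-(1-D)/(1-e)$.

**Example 2.2 (Counterfactual means).** Let $\mathrm P(D=1)=1/2$. Suppose that $X$ is uniform on $[0,1]^d$ given $D=1$ and has an unknown density $f$ given $D=0$. With $\mu_j(x)=\mathrm E[Y_j\mid D=1,X=x]$, the Oaxaca–Blinder counterfactual mean is $\theta_{0j}=\int\mu_jf$. Here $m(W,\gamma)=2(1-D)\gamma(1,X)$ and $\alpha_0=2Df(X)$. Outcomes of units with $D=0$ play no role and are set to zero. This is the design with known density among respondents that Robins et al. (2009) use for their lower bound.

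**Assumption 2.1 (Functional).** The map $\gamma\mapsto m(w,\gamma)$ is linear, and $\mathrm E[m(W,\gamma)^2]\le\bar Q^2\,\mathrm E[\gamma(W)^2]$ on $\Gamma$. There is an $\alpha_0$ with $\|\alpha_0\|_\infty\le\bar\alpha$ and $\mathrm E[m(W,\gamma)]=\mathrm E[\alpha_0(W)\gamma(W)]$ on $\Gamma$.

**Assumption 2.2 (Noise).** We have $\mathrm E[\varepsilon_j^2\mid W]\le1$ for all $j$, and $\mathrm E[\varepsilon\varepsilon'\mid W]\preceq\Lambda I$ for some $\Lambda\ge1$.

**Remark 2.1 (On the largest eigenvalue).** The ratio $p/\Lambda$ is the effective number of outcomes. It equals $p$ for uncorrelated noises. It equals one for $p$ identical copies of an outcome, from which nothing can be gained. The assumption does not restrict dependence that operates through $W$.

**Assumption 2.3 (Nuisance and pilot estimators).**

(i) The functions $\hat\gamma_j\in\Gamma$ and $\hat\alpha$ are trained on separate data and treated as fixed. They satisfy $\|\hat\gamma(W)-\gamma_0(W)\|\le R_\gamma$ and $\mathrm E[(\hat\alpha-\alpha_0)^2]\le R_\alpha^2$, where $R_\alpha>0$.

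(ii) A pilot estimator $\check\theta=\sum_iw_iY_i^*$ is computed on an independent sample $(Y_i^*,W_i^*)_i$. The scalar weights are functions of $(W_i^*)_i$, and $\mathrm E\sum_iw_i^2\le\omega^2$, where $\omega>0$.

The *noiseless error* of the pilot is $\eta=\sum_iw_i\gamma_0(W_i^*)-\theta_0$. We have in mind a pilot with very small $\eta$ whose variance is too large for it to be useful alone.

Write $\hat\varepsilon=Y-\hat\gamma(W)$ and $\hat\Sigma=\mathbb E_n[\hat\varepsilon\hat\varepsilon']$. The DML estimator is $\hat\theta=\mathbb E_n[m(W,\hat\gamma)+\hat\alpha\hat\varepsilon]$, and its oracle version is $\bar\theta=\mathbb E_n[m(W,\gamma_0)+\alpha_0\varepsilon]$. We move $\hat\theta$ toward the pilot along the directions in which the residuals vary most:
$$\tilde\theta=\hat\theta+S(\check\theta-\hat\theta),\qquad S=\hat\Sigma(\hat\Sigma+\lambda I)^{-1},\qquad \lambda=\frac{\omega}{R_\alpha}\sqrt{p\Lambda(1+R_\gamma^2)}.$$

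**Theorem 2.1.** *Under Assumptions 2.1–2.3,*
$$\|\tilde\theta-\theta_0\|\le\underbrace{\|\bar\theta-\theta_0\|+\frac{(\bar Q+\bar\alpha)R_\gamma}{\sqrt n}}_{(A)}+\underbrace{\|\eta\|}_{(B)}+\underbrace{(R_\alpha\omega)^{1/2}\Big\{\frac{(1+R_\gamma^2)\Lambda}{p}\Big\}^{1/4}}_{(C)}.$$

*Proof.* See Appendix A.1. Term (A) is the error of DML with the true representer. The remaining error of DML is a weighted average of the residual vectors, so it is small along directions with small eigenvalues of $\hat\Sigma$. There are few other directions, because $\hat\Sigma$ has trace of order $p$, and they carry little of the pilot's noise. Balancing these two effects gives (C). Only the noiseless error (B) passes through the filter. ∎

The product $R_\gamma R_\alpha$ does not appear, and (C) vanishes as $p/\Lambda$ grows. A pilot may therefore be tuned as if the outcomes had no noise. The next result shows that doing so is optimal in Example 2.2.

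**Theorem 2.2.** *Let $\mathcal P_{\rm cf}$ be the model of Example 2.2 with $f\in\mathcal H(s_\alpha)$, all $\mu_j\in\mathcal H(s_\gamma)$, and Assumption 2.2. Put $\kappa=(2+2b)/(1+2a+2b)$. If $p\ge\Lambda n^\kappa$, then*
$$n^{-1/2}+\frac{n^{-\kappa(a+b)}}{(\log n)^{3/2}}\ \lesssim\ \mathfrak M(\mathcal P_{\rm cf})\ \lesssim\ n^{-1/2}+n^{-\kappa(a+b)}.$$
*The lower bound holds for every $p$. Thus many outcomes permit the root-$n$ rate if and only if $2(a+b)(1+2b)\ge1$.*

*Proof.* See Appendix A.2. The pilot is a second-order estimator built on nearest-neighbor residuals. Without noise, these residuals have size $n^{-b}$, and its variance falls accordingly. For the lower bound, a rough random regression function acts as noise of that same size, however many outcomes are observed. ∎

**Remark 2.2 (Comparison with one outcome).** The exponent of Robins et al. (2009) is $2(a+b)/(1+2a+2b)$. Many outcomes multiply it by $1+b$. For $a=b$, the root-$n$ condition becomes $b\ge(\sqrt3-1)/4$.

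## 3 Constant Treatment Effects

We now ask how the rate depends on $p$ over its whole range. Consider Example 2.1 with partially linear regressions:
$$Y=\theta_0D+g(X)+\varepsilon.$$

**Assumption 3.1 (The model $\mathcal P_{\rm pl}$).**

(i) (Design) The law of $X$ on $[0,1]^d$ is arbitrary and unknown. The propensity score satisfies $e\in\mathcal H(s_\alpha)$ and $1/4\le e\le3/4$.

(ii) (Regressions) For all $j$, $g_j\in\mathcal H(s_\gamma)$ and $|\theta_{0j}|\le1$.

(iii) (Noise) Given $W$, the $\varepsilon_j$ are independent and centered, with $\mathrm E[\exp(t\varepsilon_j)\mid W]\le\exp(t^2/2)$ for all $t$.

The noise variances are unknown and may depend on $j$ and $W$. Our estimator filters a separate correction at each matching distance. It has three steps.

*Pairing.* Remove the two units whose covariates are closest in $\|\cdot\|_\infty$, and repeat, breaking ties by index. Treatments are ignored in this step. Let $\Delta D_i$, $\Delta Y_i$, $\Delta g_i$, and so on denote differences within the $i$-th pair. Call the pair *concordant* if $\Delta D_i=0$ and *discordant* otherwise. The matching estimator based on the first $N$ pairs is
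$$T_N=\frac1{M_N}\sum_{i\le N}\Delta D_i\,\Delta Y_i,\qquad M_N=\max\Big\{\sum_{i\le N}(\Delta D_i)^2,\ \frac N4\Big\}.$$
Its noise component is $\xi_N=M_N^{-1}\sum_{i\le N}\Delta D_i\,\Delta\varepsilon_i$.

*Learning directions.* Matching discards the concordant pairs. They contain no treatment effect, but they show the directions in which imperfect matches move the outcome vector. Define
$$\hat C_N=\frac1N\sum_{i\le N,\ \Delta D_i=0}\Delta Y_i\,\Delta Y_i',\quad\text{with its diagonal set to zero}.$$
Put $A_N=(N/n^2)^a$ and $B_N=(N/n^2)^b$. Let $S_N$ project on the eigenvectors of $\hat C_N$ with the $m_N$ largest eigenvalues, where
$$m_N=\min\big\{p,\ \lceil A_NB_N\sqrt{Np}\,\rceil\big\}.$$

*Combining scales.* Let $N_0$ be the largest power of two not exceeding $n/4$. Let $N_*$ be the smallest power of two such that
$$NA_N^2\ge1\qquad\text{and}\qquad NpA_N^2B_N^2\ge1.\tag{1}$$
With $N$ running over powers of two, set
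$$\tilde\theta=T_{N_0}+\sum_{N_*<N\le N_0}S_N\,(T_{N/2}-T_N).\tag{2}$$

For $p=1$ the sum telescopes to $T_{N_*}$, a close-pair estimator of the kind used by Robins et al. (2008) and Shen et al. (2020). Deleting the diagonal is a standard remedy for heteroskedasticity in spectral methods (Cai et al., 2021).

**Theorem 3.1.** *Define*
$$\varrho(n,p)=(n^2p)^{-\frac{a+b}{1+2a+2b}}+n^{-\frac{2(a+b)}{1+2a}}.$$

*(i) If $a\ge b$, then for every $p\ge1$ and every law in $\mathcal P_{\rm pl}$, the estimator (2) satisfies*
$$\|\tilde\theta-\theta_0-\xi_{N_0}\|\lesssim\varrho(n,p).$$

*(ii) If $a\ge b$ or $p\ge n^2$, then*
$$n^{-1/2}+\frac{\varrho(n,p)}{(\log n)^{3/2}}\ \lesssim\ \mathfrak M(\mathcal P_{\rm pl})\ \lesssim\ n^{-1/2}+\varrho(n,p).$$

*(iii) For all $a$ and $b$, some sequence $p=p_n$ permits the root-$n$ rate if and only if $a+2b\ge1/2$.*

*Proof.* Appendices A.3 and A.4 give the details. At scale $N$, projecting on $m$ directions leaves a squared bias of order $A_N^2B_N^2/m$ and admits a variance of order $m/(Np)$. The rank $m_N$ balances them. The finest scale dominates the sum and produces $\varrho$. The lower bound of order $\varrho$ uses outcomes that are repeated measurements of a single regression, so that their average has noise variance $1/p$. ∎

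**Remark 3.1 (How many outcomes are needed).** The first term of $\varrho$ is the classical rate with $n^2$ replaced by $n^2p$. The second is the rate for noiseless outcomes. If $a\ge b$ and $a+2b\ge1/2$, the root-$n$ rate is attained once
$$p\gtrsim n^{(1-2a-2b)/(2a+2b)},$$
and this exponent cannot be lowered.

**Remark 3.2 (Why risk is averaged).** No outcome named in advance is guaranteed to benefit. The other $p-1$ outcomes could be pure noise, which the researcher could have simulated. The single-outcome lower bound therefore still applies to the largest coordinate error, and hence to simultaneous bands. The theorem shows that this worst case cannot occur for many outcomes under the same distribution.

Part (i) also gives a finite-sample normal approximation for most of the individual $t$-statistics. Define
$$\sigma_j^2=n\operatorname{Var}(\xi_{N_0,j}\mid W_1,\dots,W_n),\qquad \hat\sigma_j^2=\frac n{M_{N_0}^2}\sum_{i\le N_0,\ \Delta D_i\ne0}(\Delta D_i\,\Delta Y_{ij}-T_{N_0,j})^2.$$
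Ratios with a zero denominator are read as zero.

**Corollary 3.2 (Validity of most confidence intervals).** *Suppose that Assumption 3.1 holds, $a\ge b$, and $\operatorname{Var}(\varepsilon_j\mid W)\ge\underline\sigma^2>0$ for all $j$. For a constant $C$ that also depends on $\underline\sigma$,*
$$\frac1p\sum_{j=1}^p\sup_t\Big|\mathrm P\Big(\frac{\sqrt n(\tilde\theta_j-\theta_{0j})}{\sigma_j}\le t\Big)-\Phi(t)\Big|\le C\big\{n^{-1/2}+(n\varrho(n,p)^2)^{1/3}\big\}.$$
*If $n\varrho(n,p)^2\to0$, the left side also tends to zero with $\hat\sigma_j$ in place of $\sigma_j$.*

## 4 Conclusions

The $d/4$ threshold describes the estimation of one causal parameter. When many outcomes share a treatment and have weakly dependent noise, the threshold for average risk is strictly lower, even if their regressions are unrelated. We have found it exactly in two standard models.

Some questions remain. Our estimators use the smoothness indices, which are at most one, and the bounds differ by a factor $(\log n)^{3/2}$ outside the root-$n$ regime. We have not determined the rate at intermediate values of $p$ for counterfactual means, or for constant effects when the propensity score is rougher than the regressions.

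## Appendix A: Proofs

Below, $k$ is the $d$-th power of an integer, and *cells* are the $k$ congruent cubes that partition $[0,1]^d$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over independent components and satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$.

### A.1 Proof of Theorem 2.1

Let $\theta^\circ=\mathbb E_n[m(W,\hat\gamma)+\alpha_0\hat\varepsilon]$ and $v=\mathbb E_n[(\hat\alpha-\alpha_0)\hat\varepsilon]$, so that $\hat\theta=\theta^\circ+v$. Let $\xi=\sum_iw_i\varepsilon_i^*$. Then
$$\tilde\theta-\theta_0=(I-S)(\theta^\circ-\theta_0)+S\eta+(I-S)v+S\xi.$$

**The first two terms.** The difference $\theta^\circ-\bar\theta$ is the sample average of $m(W,\hat\gamma-\gamma_0)-\alpha_0(\hat\gamma-\gamma_0)$. This vector has mean zero and norm at most $(\bar Q+\bar\alpha)R_\gamma$. Since $0\preceq S\preceq I$, the first two terms contribute at most (A) and (B).

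**The last two terms.** By Cauchy–Schwarz, $vv'\preceq\mathbb E_n[(\hat\alpha-\alpha_0)^2]\,\hat\Sigma$. The eigenvalues of $(I-S)\hat\Sigma(I-S)$ have the form $x\lambda^2/(x+\lambda)^2\le\lambda/4$. Hence
$$\|(I-S)v\|^2\le\frac{R_\alpha^2\lambda}{4p}.$$
The vector $\xi$ is independent of $S$, and $\mathrm E[\xi\xi']\preceq\omega^2\Lambda I$. Since $x^2/(x+\lambda)^2\le x/(4\lambda)$,
$$\|S\xi\|^2\le\frac{\omega^2\Lambda}p\,\mathrm E\operatorname{tr}S^2\le\frac{\omega^2\Lambda}{4\lambda p}\,\mathrm E\operatorname{tr}\hat\Sigma\le\frac{\omega^2\Lambda(1+R_\gamma^2)}{4\lambda}.$$
With the stated $\lambda$, each of these two norms is at most half of (C). ∎

### A.2 Proof of Theorem 2.2

**The pilot.** Split the sample into four equal parts. Only constants change if we give each part size $n$. Three parts, $I_1,I_2,I_3$, form the pilot.

Take $k\asymp n^\kappa$ cells, noting that $1<\kappa<2$. On each cell, let $\hat\mu$ be the outcome vector of the treated unit in $I_1$ nearest to the center of the cell. Set $\hat\mu=0$ if $I_1$ has no treated unit. Define
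$$K_{il}=4k(1-D_i)D_l\,\mathbf 1\{X_i,X_l\text{ share a cell}\},$$
$$\check\theta=\frac1{n^2}\sum_{i\in I_2}\sum_{l\in I_3}\Big[2(1-D_i)\hat\mu(X_i)+K_{il}\{Y_l-\hat\mu(X_l)\}\Big].$$
This has the form required by Assumption 2.3(ii).

Let a bar denote averaging over cells. Then
$$\mathrm E[K_{il}\mid W_i]\le2,\qquad \mathrm E[K_{il}\mid W_l]=2D_l\bar f(X_l)\le4,\qquad K_{il}^2\le4kK_{il}.$$
Given $I_1$, each coordinate of $\check\theta$ is a two-sample U-statistic. If its kernel $\phi$ has bounded conditional means given either observation, the Hoeffding decomposition bounds its variance by $C/n+\mathrm E[\phi^2]/n^2$.

**Noiseless error.** Replace each treated outcome $Y_j$ by $\mu_j(X)$, and write $\mu_j^\circ$ for the resulting $\hat\mu_j$. Since $\mu_j^\circ$ is constant on cells, the conditional mean of the pilot is
$$\int\mu_j^\circ f+\int(\mu_j-\mu_j^\circ)\bar f=\int\mu_j\bar f=\theta_{0j}-\int(\mu_j-\bar\mu_j)(f-\bar f).$$
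The bias is thus at most $k^{-a-b}$. The conditional variance is at most a constant times $n^{-1}+kn^{-2}\int(\mu_j-\mu_j^\circ)^2$.

The probability that no treated unit lies within $t\le1$ of a given point is at most $(1-t^d/2)^n$. Since $k\ge n$, it follows that $\mathrm E\int(\mu_j-\mu_j^\circ)^2\lesssim n^{-2b}$. Therefore
$$\|\eta\|^2\lesssim n^{-1}+k^{-2(a+b)}+kn^{-2-2b}\lesssim n^{-1}+n^{-2\kappa(a+b)}.$$

**Upper bound.** The quantity $\mathrm E\sum_iw_i^2$ is the second moment of the pilot when the outcomes are replaced by independent random signs. The same calculation then gives conditional mean zero and variance $O(k/n^2)$, so we can take $\omega^2\asymp k/n^2$.

Apply Theorem 2.1 to the fourth part, with $\hat\gamma=0$, $\hat\alpha=0$, $R_\gamma=2$, $R_\alpha=\bar\alpha=4$ and $\bar Q^2=8$. Term (A) is $O(n^{-1/2})$. Term (C) is of order $n^{-1/2}(k\Lambda/p)^{1/4}\lesssim n^{-1/2}$.

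**Priors for the lower bound.** Constant functions $\mu_j$ with standard normal noise give $p$ independent normal location problems. Hence $\mathfrak M\gtrsim n^{-1/2}$, and we may assume $\kappa(a+b)<1/2$.

Take $\mu_j=\mu$ for all $j$, with standard normal noise. Reveal $\mu(X_i)$ for every treated unit, which can only make estimation easier. Now let $k\asymp n^\kappa(\log n)^3$.

Fix a nonzero Lipschitz function $\psi$ supported in the unit cube, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_q$ be its rescaled copy on cell $q$, and let $\Psi=\sum_qJ_q\psi_q$ for independent random signs $J_q$. Let $\zeta$ be an independent copy of the field in Lemma B.2, with $h=n^{-1/d}$. The two priors are
$$\mu=\zeta+c_1k^{-b}\Psi,\qquad f=1\pm c_1k^{-a}\Psi.$$
For a small constant $c_1\le1/2$, both lie in the model with probability $1-o(1)$. The target is
$$\int\zeta f\pm c_1^2k^{-a-b}\int\psi^2.$$
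By Lemma B.2(iii), its first term is $O_P(n^{-1/2-b})=o_P(k^{-a-b})$.

**Distance between the mixtures.** Condition on the treatments, the covariates of the treated units, and the cells of the untreated units. These have the same law under both priors and are independent of $(J,\zeta)$.

Compute the distances $r_i$ of Lemma B.2 among the treated units. They all exceed $n^{-3}$ with probability $1-O(1/n)$. On that event, by Lemma B.2(ii), the revealed values can be generated by adding an independent Gaussian vector to
$$V_i=c_1k^{-b}\Psi(X_i)+\nu_iZ_i,\qquad \nu_i^2=c\,r_i^{2s_\gamma}/(\log n)^3,$$
where the $Z_i$ are independent standard normals. It suffices to compare the mixtures with the $V_i$ observed. Since $2s_\gamma<d$,
$$\mathrm E\,r_i^{-2s_\gamma}\le h^{-2s_\gamma}+n\int_{\|x\|_\infty\le h}\|x\|_\infty^{-2s_\gamma}dx\lesssim n^{2b}.$$

The $V_i$ have the same law under both priors. Given them, the signs $J_q$ are independent, with means $t_q=\tanh(G_q)$. Here $G_q$ is half the log likelihood ratio. Given $J_q$ and the design, it is $N(J_q\iota_q,\iota_q)$, with $\iota_q\le k^{-2b}\sum_{i\in q}\nu_i^{-2}$ and the sum over treated units. Thus, given the design,
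$$\mathrm E\,t_q^2\le\min(1,\iota_q+\iota_q^2)\le2\iota_q.$$

The positions of the $n_q$ untreated units in cell $q$ have conditional density $L_+\pm t_qL_-$ relative to the uniform law, where
$$L_\pm=\tfrac12\prod_i\{1+c_1k^{-a}\psi_q(X_i)\}\pm\tfrac12\prod_i\{1-c_1k^{-a}\psi_q(X_i)\}.$$
We have $L_+\ge2^{-n_q}$ and $|L_-|\le n_q(3/2)^{n_q}k^{-a}$. The cell therefore contributes at most
$$\int\frac{2t_q^2L_-^2}{L_+}\le2t_q^2k^{-2a}n_q^2\,5^{n_q}$$
to $H^2$. Given the treatments, $n_q$ is binomial with mean at most $n/k\le1$ and is independent of the treated data. So $\mathrm E[n_q^25^{n_q}]\lesssim n/k$. Summing over cells,
$$H^2\lesssim k^{-2a}\cdot\frac nk\cdot nk^{-2b}n^{2b}(\log n)^3=\frac{n^{2+2b}(\log n)^3}{k^{1+2a+2b}}\to0.$$
Lemma B.1 gives $\mathfrak M\gtrsim k^{-a-b}\gtrsim n^{-\kappa(a+b)}(\log n)^{-3/2}$. ∎

### A.3 Proof of Theorem 3.1: upper bounds

Put
$$\delta_1=(n^2p)^{-1/(1+2a+2b)},\qquad \delta_2=n^{-2/(1+2a)}.$$
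By (1), $N_*/n^2\asymp\max(\delta_1,\delta_2)$. Hence $A_{N_*}B_{N_*}\asymp\varrho$ and $n^{4a/(1+2a)}\le N_*=o(n)$.

Let $\rho_N$ be the distance within the $N$-th pair, which is nondecreasing in $N$. For $i\le N$ we have $|\Delta e_i|\le\rho_N^{s_\alpha}$ and $|\Delta g_{ij}|\le\rho_N^{s_\gamma}$. We use Lemma B.3 for the moments of $\rho_N$.

**Decomposition.** Let $\beta_N=M_N^{-1}\sum_{i\le N}\Delta D_i\,\Delta g_i$. Then
$$T_N=\theta_0+\beta_N+\xi_N+o_N,$$
where $|o_N|\le1$, and $o_N=0$ unless fewer than $N/4$ of the first $N$ pairs are discordant.

Given the covariates, pairs are independent, and each is discordant with probability in $[3/8,5/8]$. Hoeffding's inequality gives $\mathrm P(o_N\ne0)\le e^{-N/32}$. Since $N\ge N_*$ and $\varrho\ge1/n$, these terms contribute $O(\varrho)$ in total. Apart from them,
$$\tilde\theta-\theta_0-\xi_{N_0}=\beta_{N_*}+\sum_{N_*<N\le N_0}\Big\{S_N(\xi_{N/2}-\xi_N)-(I-S_N)(\beta_{N/2}-\beta_N)\Big\}.\tag{3}$$
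Fix $N$, and let $N'$ be either $N/2$ or $N$.

**Bound on the noise.** Condition on all the $W_i$ and on the outcomes of concordant pairs. Then $S_N$ is fixed, while $\xi_{N'}$ is centered with covariance at most $(C/N)I$. By (1), $m_N\le2A_NB_N\sqrt{Np}$. Hence
$$\|S_N\xi_{N'}\|^2\lesssim\frac{m_N}{Np}\lesssim\frac{A_NB_N}{\sqrt{Np}}.\tag{4}$$

**Expressing the bias through concordant pairs.** Define
$$u_i=\frac{\mathbf 1\{\Delta D_i=0\}\,\Delta e_i}{\mathrm P(\Delta D_i=0\mid X_1,\dots,X_n)},\qquad v=\frac1{M_{N'}}\sum_{i\le N'}u_i\,\Delta g_i.$$
Given the covariates, the variables $\Delta D_i-u_i$ are independent, bounded and centered. Since $M_{N'}\ge N/8$,
$$\|\beta_{N'}-v\|^2\lesssim B_N^2/N.\tag{5}$$
Let $G=N^{-1}\sum_{i\le N,\,\Delta D_i=0}\Delta g_i\,\Delta g_i'$. Since $|u_i|\le3\rho_N^{s_\alpha}$, Cauchy–Schwarz gives the first of the bounds
$$vv'\preceq C\rho_N^{2s_\alpha}G,\qquad G_{jj}\le\rho_N^{2s_\gamma}\ \text{ for all }j.\tag{6}$$
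Take traces with $N'=N=N_*$, and use (5) and (1). This yields
$$\|\beta_{N_*}\|^2\lesssim A_{N_*}^2B_{N_*}^2+B_{N_*}^2/N_*\lesssim\varrho^2.\tag{7}$$

**Accuracy of the learned directions.** Let $F$ and $\mathcal E$ be the matrices with rows $\Delta g_i'$ and $\Delta\varepsilon_i'$, for the concordant pairs with $i\le N$. Let $\Pi$ project on the column space of $F$. Put
$$\Omega=N^{-1}\mathrm E[\mathcal E'\mathcal E\mid W_1,\dots,W_n],\qquad z_0=\frac2N\|\Pi\mathcal E\|_{\rm op}^2+\Big\|\frac{\mathcal E'\mathcal E}N-\Omega\Big\|_{\rm op}.$$
The matrix $\Omega$ is diagonal. By Lemma B.4,
$$\mathrm E[z_0\mid W_1,\dots,W_n]\lesssim\sqrt{p/N}+p/N.$$

For every $x$, we have $2|x'F'\mathcal Ex|\le\frac12\|Fx\|_2^2+2\|\Pi\mathcal Ex\|_2^2$. Thus $\tilde C=N^{-1}(F+\mathcal E)'(F+\mathcal E)-\Omega$ satisfies
$$\tfrac12G-z_0I\preceq\tilde C\preceq\tfrac32G+z_0I.$$
In particular, $|\tilde C_{jj}|\le\frac32\rho_N^{2s_\gamma}+z_0$. Deleting the diagonal of $\tilde C$ gives $\hat C_N$, so
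$$\tfrac12G-zI\preceq\hat C_N\preceq\tfrac32G+zI,\qquad z=2z_0+\tfrac32\rho_N^{2s_\gamma}.$$

If $m_N=p$, then $I-S_N=0$. Otherwise, let $x$ be a Euclidean unit vector in the range of $I-S_N$. Ordering eigenvalues decreasingly and using the min–max principle,
$$x'Gx\le2\lambda_{m_N+1}(\hat C_N)+2z\le3\lambda_{m_N+1}(G)+4z\le\frac{3p\,\rho_N^{2s_\gamma}}{m_N}+4z.$$
Together with (6) and $m_N\le p$, this gives
$$\|(I-S_N)v\|^2\lesssim\frac{A_N^2B_N^2}{m_N}+\frac{A_N^2}{\sqrt{Np}}+\frac{A_N^2}N.$$
In this case $m_N\ge A_NB_N\sqrt{Np}$. Also $A_N\le B_N$, because $a\ge b$. With (5), we obtain in both cases
$$\|(I-S_N)\beta_{N'}\|^2\lesssim\frac{A_NB_N}{\sqrt{Np}}+\frac{B_N^2}N.\tag{8}$$

**Summation.** By (4) and (8), the $N$-th summand of (3) has norm at most a constant times
$$\Big(\frac{A_NB_N}{\sqrt{Np}}\Big)^{1/2}+\frac{B_N}{\sqrt N}.$$
Both terms are negative powers of $N$, because $a+b<1/2$. By (1), both are at most $A_{N_*}B_{N_*}$ at $N=N_*$. The dyadic sum is therefore $O(\varrho)$. With (7), this proves part (i). Since $\|\xi_{N_0}\|\lesssim n^{-1/2}$, the upper bound in (ii) follows when $a\ge b$.

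**The case $p\ge n^2$.** Apply Theorem 2.1 on half of the sample, with $\hat\gamma=0$, $\hat\alpha=0$ and the representer of Example 2.1. As pilot, use $T_{N_*}$ computed on the other half. Its squared weights have a bounded sum. The proof of (7) did not use $a\ge b$, so $\|\eta\|\lesssim\varrho$. Terms (A) and (C) are both $O(n^{-1/2})$. ∎

### A.4 Proof of Theorem 3.1: lower bounds

Taking $g=0$ and standard normal noise gives $\mathfrak M\gtrsim n^{-1/2}$, as in Appendix A.2.

For the other terms, let all outcomes have the same effect and the same regression, with $\varepsilon\sim N(0,I)$. The average of the outcomes, together with $W$, is then sufficient. We may therefore treat $Y$ as a scalar with noise $N(0,1/p)$.

**Design.** Let $n\le k\lesssim n^2\log n$. The *core* of a cell is the concentric cube of half its side. Let $X$ be uniform on the union of the cores. Designs with such gaps are used by Shen et al. (2020) and Kennedy et al. (2024).

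Distinct cores are at least $k^{-1/d}/2$ apart. A function that is constant on each core and bounded by $k^{-s/d}/8$ therefore has $s$-Hölder constant at most $1/2$. It extends to $[0,1]^d$ with the same two bounds.

**Priors.** Set
$$A=\frac{k^{-a}}8,\qquad B=\frac{k^{-b}}{40\log n},\qquad \tau=AB.$$
For each cell $q$, draw independently a standard Laplace variable $U_q$ and a random sign $J_q^*$. Let $V_q=\tau J_q^*+BU_q$ and $\pi(v)=\mathrm E[J_q^*\mid V_q=v]$. The log density of $BU_q$ is $1/B$-Lipschitz, so $|\pi|\le\tanh A\le A$. Also $\mathrm E\,\pi(V_q)=0$.

Let $\zeta$ be an independent copy of the field in Lemma B.2, with $h=k^{-1/d}/2$. Write $J=2D-1$. On core $q$, the two priors specify
$$\text{Prior 0:}\quad e=\tfrac12,\qquad \mathrm E[Y\mid W]=\tau J+BU_q+\zeta(X);$$
$$\text{Prior 1:}\quad e=\tfrac12\{1+\pi(V_q)\},\qquad \mathrm E[Y\mid W]=V_q+\zeta(X).$$
The treatment effects are $2\tau$ and $0$. With probability at least $1-1/n$, we have $\max_q|U_q|\le4\log n$. Both priors therefore lie in the model with probability $1-o(1)$.

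**Reduction to independent cells.** Condition on the covariates. With probability $1-O(1/n)$, all the distances $r_i$ of Lemma B.2 exceed $n^{-3}$. As in Appendix A.2, we may then replace the sum of $\zeta(X_i)$ and the outcome noise by independent normal errors $\nu_iZ_i$, where
$$\nu_i^2=p^{-1}+c\,r_i^{2s_\gamma}/(\log n)^3.$$
This can only increase the distance between the mixtures. It also makes the cells independent.

Consider a cell with $m$ units, and drop the index $q$. Let $P_0$ and $P_1$ be the two laws of $(J_i,Y_i)_{i\le m}$. If $m\le1$, they are equal. Indeed, under Prior 1 the pair $(J_1,V)$ has the law of $(J^*,\tau J^*+BU)$.

**Cells with $m\ge2$.** Let $Q$ be the law under which $Y_i=V+\nu_iZ_i$ and the $J_i$ are independent random signs, independent of everything else. Put $\iota=\sum_{i\le m}\nu_i^{-2}$.

Given $(U,J^*,J_1,\dots,J_m)$, the normal means under $P_0$ and $Q$ differ by at most $2\tau$. Hence $\mathrm{KL}(P_0,Q)\le2\tau^2\iota$.

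Next, with $\mathbf Y=(Y_1,\dots,Y_m)$,
$$\frac{dP_1}{dQ}=\sum_{I\subset\{1,\dots,m\}}\mathrm E\big[\pi(V)^{|I|}\mid\mathbf Y\big]\prod_{i\in I}J_i.$$
The terms are orthogonal under $Q$, so
$$\chi^2(P_1,Q)\le m\,\mathrm E\big(\mathrm E[\pi(V)\mid\mathbf Y]\big)^2+2^mA^4.$$
Since $\pi(V)$ is centered and bounded by $A$, Pinsker's inequality bounds the last expectation by $2A^2$ times the mutual information between $V$ and $\mathbf Y$. That information is at most $\iota\,\mathrm E[V^2]/2\le3B^2\iota/2$. Combining the two comparisons,
$$H^2(P_0,P_1)\lesssim2^m(A^4+\tau^2\iota).$$

**Summation.** Given $m$, the covariates are independent and uniform on the core. Since $2s_\gamma<d$, we have $\mathrm E[r_i^{-2s_\gamma}\mid m]\lesssim mk^{2b}$. Thus
$$\mathrm E[\iota\mid m]\lesssim m^2\min\{p,\ k^{2b}(\log n)^3\}.$$
The count $m$ is binomial with mean $n/k\le1$, so $\mathrm E[m^22^m\mathbf 1\{m\ge2\}]\lesssim(n/k)^2$. Summing over cells,
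$$H^2\lesssim\frac{n^2}k\Big[k^{-4a}+\min\{pk^{-2a-2b},\ k^{-2a}\log n\}\Big].\tag{9}$$

First take $k\asymp\delta_2^{-1}\log n$. For all $a$, $b$ and $p$, the right side of (9) is $O(n^2k^{-1-2a}\log n)=o(1)$. Lemma B.1 gives
$$\mathfrak M\gtrsim\tau\gtrsim\delta_2^{a+b}(\log n)^{-3/2}.\tag{10}$$
This proves the lower bound in (ii) whenever $\delta_1\le\delta_2$, which includes $p\ge n^2$.

If $\delta_1>\delta_2$ and $a\ge b$, take $k\asymp\delta_1^{-1}\log n$ instead. Then $k^{-4a}\le pk^{-2a-2b}$, and (9) is $O(n^2pk^{-1-2a-2b})=o(1)$. Hence $\mathfrak M\gtrsim\delta_1^{a+b}(\log n)^{-3/2}$, which completes (ii).

Finally, $\delta_2^{a+b}\le n^{-1/2}$ exactly when $a+2b\ge1/2$. Otherwise it exceeds $n^{-1/2}$ by a power of $n$. Part (iii) follows from (10) and the upper bound for $p\ge n^2$. ∎

### A.5 Proof of Corollary 3.2

Outside an event of probability $e^{-cn}$, at least $N_0/4$ of the first $N_0$ pairs are discordant. Then every $\sigma_j$ is bounded above and away from zero. Given the $W_i$, the Berry–Esseen theorem applies to $\sqrt n\,\xi_{N_0,j}/\sigma_j$ with error $O(n^{-1/2})$.

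Let $\mathcal R=\tilde\theta-\theta_0-\xi_{N_0}$. For any $t>0$, Chebyshev's inequality bounds the $j$-th Kolmogorov distance by
$$C\big\{n^{-1/2}+t+n\,\mathrm E[\mathcal R_j^2]/t^2\big\}.$$
Average over $j$, apply Theorem 3.1(i), and take $t=(n\varrho^2)^{1/3}$.

For a discordant pair, the residual in $\hat\sigma_j^2$ differs from $\Delta D_i\,\Delta\varepsilon_{ij}$ by at most $\rho_{N_0}^{s_\gamma}+|T_{N_0,j}-\theta_{0j}|$. This tends to zero in mean square, uniformly in $j$. The noises have bounded fourth moments, so Chebyshev's inequality gives $\max_j\mathrm P(|\hat\sigma_j/\sigma_j-1|>t)\to0$ for each $t>0$. The second claim follows. ∎

## Appendix B: Auxiliary Results

**Lemma B.1 (Two priors; cf. Tsybakov, 2009, Section 2.7.4).** *Suppose that two priors each give probability $1-o(1)$ to laws in $\mathcal P$ with $\theta_0=(\vartheta,\dots,\vartheta)$, where $\vartheta\le t$ under one prior and $\vartheta\ge t+u$ under the other. If the two mixture laws of the sample have total variation distance $o(1)$, then $\mathfrak M(\mathcal P)\ge u/4$ for large $n$.*

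*Proof.* Test the priors by comparing the average coordinate of an estimator $T$ with $t+u/2$. Under one of them, the test errs with probability at least $1/2-o(1)$. On the stated events, an error implies $|T-\theta_0|\ge u/2$. ∎

The next lemma is an elementary version of local nondeterminism for Gaussian fields (Pitt, 1978).

**Lemma B.2 (A rough regression acts as noise).** *For $h\in[n^{-3},1]$, there is a centered Gaussian field $\zeta$ on $[0,1]^d$ with the following properties.*

*(i) With probability at least $1-1/n$, its supremum norm and its $s_\gamma$-Hölder constant are at most $1/2$.*

*(ii) For points $x_1,\dots,x_m$, let $r_i=\min\{h,\ \min_{l\ne i}\|x_i-x_l\|_\infty\}$. If all $r_i\ge n^{-3}$, then*
$$\operatorname{Cov}\big(\zeta(x_1),\dots,\zeta(x_m)\big)\succeq c\,(\log n)^{-3}\operatorname{diag}(r_i^{2s_\gamma}).$$

*(iii) If $|f|\le2$, then $\operatorname{Var}(\int\zeta f)\lesssim h^{d+2s_\gamma}$.*

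*Proof.* Let $h_l=2^{-l}h$ for $0\le l\le\lceil3\log_2n\rceil+1$. For $y\in h_l\mathbb Z^d$, define the tent $\phi_{ly}(x)=(1-\|x-y\|_\infty/h_l)_+$, and keep the tents that do not vanish on the cube. With independent standard normals $Z_{ly}$, set
$$\zeta=c_0(\log n)^{-3/2}\sum_lh_l^{s_\gamma}\sum_yZ_{ly}\phi_{ly}.$$

There are polynomially many tents, so $\max|Z_{ly}|\lesssim\sqrt{\log n}$ with probability at least $1-1/n$. At any point, at most $2^d$ tents of each level are nonzero. On that event, each function $h_l^{s_\gamma}\sum_yZ_{ly}\phi_{ly}$ has supremum norm and Hölder constant $O(\sqrt{\log n})$. There are $O(\log n)$ levels, so (i) holds for a small $c_0$.

For (ii), choose for each $i$ a level with $r_i/4<h_l\le r_i/2$ and a grid point $y$ within $h_l/2$ of $x_i$. This tent is at least $1/2$ at $x_i$ and vanishes at the other points. The chosen tents contribute the stated diagonal matrix, and the remaining tents contribute a positive semidefinite one.

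For (iii), level $l$ has $O(h_l^{-d})$ tents, each with $|\int\phi_{ly}f|\lesssim h_l^d$. The variance is therefore at most a constant times $\sum_lh_l^{d+2s_\gamma}$. ∎

**Lemma B.3 (Close pairs under any design).** *For any law of $X$ on $[0,1]^d$, any $1\le N\le n/4$ and any fixed $u>0$,*
$$\mathrm E\,\rho_N^u\le C_u(N/n^2)^{u/d}.$$

*Proof.* Take $k$ cells, with counts $n_q$. If $\rho_N>k^{-1/d}$, the units left after removing $N-1$ pairs lie in distinct cells. This is impossible for $k<n/2$. For $k\ge n/2$, it implies $\sum_q(n_q-1)_+<2N$.

That sum increases with the sample. At a cost $e^{-cn}$, we may replace the sample size by a Poisson variable with mean $n/2$. The counts are then independent Poisson variables, with means $\mu_q$ that sum to $n/2$.

For a Poisson count with mean $\mu$, the quantity $-\log\mathrm E\exp\{-(n_q-1)_+\}$ is continuous and positive in $\mu>0$. It is of order $\mu^2$ near zero and of order $\mu$ at infinity. It is therefore at least $c\mu^2/(1+\mu)$, which is convex in $\mu$. Jensen's and Markov's inequalities give
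$$\mathrm P(\rho_N>k^{-1/d})\le2\exp(2N-cn^2/k).$$
Taking $k=\lceil1/t\rceil^d$ shows that $\mathrm P(\rho_N>t)\le2\exp(2N-c'n^2t^d)$ for $0<t\le1$. Integrating this tail proves the lemma. ∎

**Lemma B.4 (Noise matrices; cf. Vershynin, 2018, Chapter 4).** *Let $\mathcal E$ have $p$ columns, at most $N$ rows, and independent centered entries with $\mathrm E\exp(t\mathcal E_{ij})\le\exp(t^2)$ for all $t$. Let $\Pi$ be a fixed orthogonal projection of rank at most $p$. Then*
$$\mathrm E\|\Pi\mathcal E\|_{\rm op}^2\lesssim p,\qquad \mathrm E\big\|\mathcal E'\mathcal E-\mathrm E[\mathcal E'\mathcal E]\big\|_{\rm op}\lesssim\sqrt{Np}+p.$$

*Proof.* The unit spheres of $\mathbb R^p$ and of the range of $\Pi$ have $1/4$-nets with at most $9^p$ points. Each operator norm is at most twice the maximum over these nets of the corresponding bilinear or quadratic form, in absolute value. For fixed unit vectors, $x'\mathcal Ey$ is sub-Gaussian with a bounded parameter. Likewise, $\|\mathcal Ey\|_2^2-\mathrm E\|\mathcal Ey\|_2^2$ is a sum of at most $N$ independent centered sub-exponential variables with bounded parameters. The sub-Gaussian tail bound, Bernstein's inequality and a union bound give the two claims. ∎
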